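\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\ent}{ent}

\title[Hardness of typical SK instances in a vanishing field]{NP-hardness of sampling typical Sherrington--Kirkpatrick instances in a vanishing external field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

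\begin{abstract}
We study the complexity of sampling from the Sherrington--Kirkpatrick (SK) model when the interaction matrix is typical and a weak external field is part of the input. For every fixed $\beta>1$ and every small $\varepsilon>0$, we prove that this problem is NP-hard for fields of strength $n^{-\varepsilon}$. So is estimating the log partition function within $n^{1-5\varepsilon}$. Earlier lower bounds for typical SK matrices concern exact computation or restricted classes of algorithms.

The main step is a programming theorem. With high probability, every cubic form in $n^{\Omega(1)}$ variables can be encoded in a vanishing field so that a Gibbs sample reveals a near-maximizer of the form on the sphere. No coupling is modified. The proof shows that magnetization along the top eigenvectors is almost free, and that it carries a cubic harmonic on which the field can act.

The mechanism also reaches into the high-temperature phase. There is $\beta_0<1$ such that a sampler for weak constant fields at any $\beta>\beta_0$ would learn the reversed-wedge perceptron from linearly many examples, a task conjectured to be intractable.
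\end{abstract}
\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Mean-field spin glasses are a standard test of the idea that phase transitions cause computational hardness. The basic example is the Sherrington--Kirkpatrick (SK) model. Let $A$ be an $n\times n$ GOE matrix, with $A_{ij}\sim N(0,1/n)$ for $i<j$ and $A_{ii}\sim N(0,2/n)$. At inverse temperature $\beta$ and external field $y\in\R^n$, the Gibbs distribution on $\{\pm1\}^n$ is
\[
 \mu_{A,y}(\sigma)=Z_A(y)^{-1}\exp\bigl(\beta\ip{\sigma}{A\sigma}/2+\ip y\sigma\bigr).
\]
We write $m(A,y)$ for its mean. The diagonal of $A$ has no effect on $\mu_{A,y}$. At zero field, the spin-glass transition occurs at $\beta=1$ \cite{Pan}.

Zero-field sampling is now known to take polynomial time for every $\beta<1$ \cite{HLY,LSS,DHMR,OAIgap}. Hou, Liu, and Yu \cite{HLY} prove this by approximating $m(A,y)$ at the random fields generated by stochastic localization, and they note the lack of a dimension-free Lipschitz bound valid at all fields. Their motivating question is whether tractability ends exactly at the phase transition.

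For spin systems on bounded-degree graphs, the corresponding question is answered by NP-hardness reductions \cite{SS,GSV}. Those reductions design the couplings. A typical SK matrix leaves no couplings to design, and the known barriers to sampling at $\beta>1$ apply only to particular classes of algorithms.

We show that a typical SK matrix is already a universal gadget throughout the spin-glass phase. An arbitrary instance of an NP-complete problem can be written into an external field whose strength tends to zero.

\subsection{Our results}

Call a cubic form $p$ on $\R^d$ \emph{normalized} if its symmetric coefficient tensor has Frobenius norm at most one. Set
\[
 p_*=\max_{|w|=1}p(w),\qquad \widehat p=p-\tfrac12\sum_{a=1}^d\partial_a^2p .
\]
Let the columns of $U\in\R^{n\times d}$ be a uniformly random orthonormal basis of the span of the top $d$ eigenvectors of $A$. Let $\gamma_1,\dots,\gamma_n\in\R^d$ be the rows of $\sqrt n\,U$, and define
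\begin{equation}\label{eq:field}
 x(\sigma)=U^\top\sigma/\sqrt n,\qquad b_p=-\bigl(\widehat p(\gamma_i)\bigr)_{i\le n}.
\end{equation}
Our first result says that a small multiple of $b_p$ makes the Gibbs distribution maximize $p$.

\begin{theorem}[Programming by a vanishing field]\label{thm:program}
There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\beta>1$ and $0<\varepsilon\le\varepsilon_0$. Let $r=n^{-\varepsilon}$, $2\le d\le r^{-1/2}$, and $y_p=r^2b_p$. With probability $1-o(1)$ over $(A,U)$, the following hold simultaneously for all normalized cubic forms $p,p'$ with $p_*\ge r^{1/10}$.
\begin{enumerate}
\item $\|y_p\|_\infty\le r$.
\item With probability at least $1-e^{-\sqrt n}$, a sample $\sigma\sim\mu_{A,y_p}$ satisfies
\[
 |x(\sigma)|\ge r\qquad\text{and}\qquad p\bigl(x(\sigma)/|x(\sigma)|\bigr)\ge p_*-r^{1/10}.
\]
\item If $p'_*\ge p_*+r^{1/10}$, then $\log Z_A(y_{p'})\ge\log Z_A(y_p)+nr^4$.
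\end{enumerate}
\end{theorem}

We say that an algorithm solves a task \emph{for typical couplings in fields of strength $h$} if, for all large $n$, there is a set of matrices of GOE probability at least $2/3$ on which it solves the task for every $y$ with $\|y\|_\infty\le h$. The normalized Wasserstein distance between two laws on the cube is the infimum of $(\E|\sigma-\sigma'|^2/n)^{1/2}$ over their couplings.

\begin{theorem}[NP-hardness of sampling]\label{thm:np}
Fix $\beta>1$ and $0<\varepsilon\le\varepsilon_0$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm samples from $\mu_{A,y}$ for typical couplings in fields of strength $n^{-\varepsilon}$, either within total variation distance $1/2$ or within normalized Wasserstein distance $n^{-2\varepsilon}$.
\end{theorem}

\begin{corollary}[Counting and mean estimation]\label{cor:count}
Under the same hypotheses, no such algorithm estimates $\log Z_A(y)$ within $n^{1-5\varepsilon}$, or $m(A,y)$ within Euclidean distance $n^{1/2-4\varepsilon}$, with success probability $2/3$.
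\end{corollary}

The event in Theorem~\ref{thm:program} does not depend on the form. Hence unlimited preprocessing of a typical $A$ into polynomially many bits does not help either, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

Our last result crosses the phase transition. In the \emph{reversed-wedge perceptron} with noise rate $\nu\in[0,1/2)$, a uniformly random unit vector $w\in\R^k$ is hidden. Each example $g\sim N(0,I_k)$ receives the label $\operatorname{sgn}(z^3-(2\log2)z)$, where $z=\ip gw$, flipped independently with probability $\nu$. An algorithm \emph{weakly learns} the model if, for some fixed $\rho>0$ and all large $k$, it outputs a unit vector $\widehat w$ such that $|\ip{\widehat w}w|\ge\rho$ with probability at least $\rho$. The model has generative exponent three, so efficient statistical-query and low-degree algorithms need about $k^{3/2}$ examples \cite{DPLB}. Weak learning in polynomial time from $O(k)$ examples is conjectured to be impossible.

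\begin{theorem}[Hardness inside the high-temperature phase]\label{thm:high}
Fix $h_0>0$ and $\nu\in[0,1/2)$. There is $\beta_0<1$ such that the following holds for every $\beta>\beta_0$. Suppose a polynomial-time algorithm samples from $\mu_{A,y}$ for typical couplings in fields of strength $h_0$, within total variation distance $1/2$ or normalized Wasserstein distance $o(1)$. Then the reversed-wedge perceptron with noise rate $\nu$ can be weakly learned in polynomial time from $O(k)$ examples.
\end{theorem}

In all these results the field is allowed to depend on $A$. They do not settle the complexity of zero-field sampling for typical couplings at $\beta>1$.

\subsection{Related work}

\subsubsection{Sampling algorithms}
Algorithmic stochastic localization samples the zero-field model in Wasserstein distance for $\beta<1$ \cite{AMS,Cel}. Total-variation guarantees in this range come from potential Hessian ascent \cite{LSS}, simulated annealing \cite{HLY,DHMR}, and Glauber dynamics \cite{OAIgap}. The spectral methods of \cite{EKZ,AKV} reach $\beta\approx0.295$ and apply to all external fields at once. That is the type of guarantee which our theorems exclude at larger $\beta$.

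\subsubsection{Lower bounds for the SK model}
Disorder chaos rules out stable samplers for $\beta>1$ \cite{AMS}. Glauber dynamics is exponentially slow from a worst start at large $\beta$ \cite{Sel}, and a stretched-exponential barrier from typical starts is reported for all $\beta>1$ in \cite{OAIbar}. Gamarnik and K{\i}z{\i}lda\u g \cite{GK} prove average-case hardness of computing the partition function exactly. Their argument is algebraic and does not address approximation.

\subsubsection{Ising models with designed couplings}
Beyond the spectral condition of \cite{EKZ}, sampling is hard under a spiked Wishart conjecture \cite{Kun}, and in fact NP-hard \cite{GKK}; see \cite{GSVdense} for the critical window. The hard matrices in these works are not typical GOE matrices. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
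Work & Range & Input & What is excluded\\
\midrule
\cite{AMS} & $\beta>1$ & typical $A$, zero field & stable samplers\\
\cite{Sel} & large $\beta$ & typical $A$, zero field & Glauber dynamics, worst start\\
\cite{OAIbar} & $\beta>1$ & typical $A$, zero field & Glauber dynamics, typical start\\
\cite{GK} & --- & random couplings & exact counting\\
\cite{Kun,GKK} & --- & designed couplings & all efficient samplers\\
\midrule
Theorem~\ref{thm:np} & $\beta>1$ & typical $A$, vanishing field & all efficient samplers\\
Theorem~\ref{thm:high} & $\beta>\beta_0$ & typical $A$, weak constant field & all efficient samplers\\
\bottomrule
\end{tabular}
\medskip
\caption{Selected lower bounds. The last four rows rest on complexity assumptions.}\label{tab}
\end{table}

\subsubsection{Free-energy methods}
We rely on Lopatto's theorem that the Parisi measure has interval support for every $\beta>1$ \cite{Lop}. Our upper bound is Guerra's interpolation \cite{Gue} applied on a band, as in the generalized TAP approach \cite{CPS}. Our lower bound adapts Montanari's incremental message passing \cite{Mon}. The device that makes its iterates exactly Gaussian is due to Reeves \cite{Ree}, and Herman, Chakrabarti, Kim, and Ozgul \cite{HCKO} used it to obtain polynomial error rates at zero temperature. Our treatment of the Onsager term follows El Alaoui and Krzakala \cite{EK}. The reduction from cliques to cubic forms is Nesterov's \cite{Nes}.

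\section{Technical overview}

\subsection{Soft directions}
Suppose we force the spins to have projection $x(\sigma)=\sqrt q\,w$ on the top eigenspace, where $|w|=1$. By orthogonal invariance, the cost in free energy per spin is a function $L(q)$ that does not depend on $w$. For $\beta>1$ we show that it lies between $cq^5$ and $Cq^4$ at the scales we use. What matters is that it is much smaller than $q^3$.

\subsection{A cubic response}
Under this constraint, the magnetization of spin $i$ behaves like a saturating odd function of $\sqrt q\ip{\gamma_i}w$. Its third Hermite coefficient has order $q^{3/2}$. The field $hb_p$ consists only of third Hermite polynomials, so it gains about $hq^{3/2}p(w)$ per spin. The constrained free energy is therefore approximately
\[
 \text{constant}-L(q)+c\,hq^{3/2}p(w).
\]
Because $L(q)\ll q^3$, the optimal $q$ satisfies $q^{3/2}\gg h$. The last term then dominates the ordinary response $O(h^2)$ to a field of this strength. We never determine $L$ or the optimal $q$. Convexity in $h$ is enough to show that the optimal direction nearly maximizes $p$.

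\subsection{Bounding the cost}
To bound $L(q)$ from above, we construct a magnetization vector whose coordinates follow the Parisi martingale. A top eigenvector supplies the driving Brownian motion at time $q$, and matrix--vector products supply its later increments. The nonlinear part of the first stage has variance of order $q^3$. Constant step sizes would lose that much energy, which is too much. Slowly decreasing step sizes recover all but $O(q^4)$.

\subsection{From the response to hardness}
Maximizing a cubic form on the sphere is NP-hard, which gives Theorem~\ref{thm:np}. At $\beta=1$ our construction costs order $q^3$, and the cubic response still raises the free energy by a constant multiple of $h^2$. For fixed $h$, this gain survives a small decrease of $\beta$. Perceptron labels provide a field with a cubic component along a hidden vector of the top eigenspace, which gives Theorem~\ref{thm:high}.

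\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and ``w.h.p.'' for probability $1-o(1)$. Positive constants $c,C$ may depend on $\beta$. Throughout,
\[
 \delta=n^{-1/100},\qquad F_A(y)=n^{-1}\log Z_A(y),
\]
and $F_A(y;S)$ is defined in the same way with the sum restricted to $\sigma\in S$. We take $\varepsilon_0=\min(10^{-3},\varepsilon_1/5)$, with $\varepsilon_1$ from Lemma~\ref{lem:scheme}. Thus $\delta\le r^{10}$ when $r=n^{-\varepsilon}$.

Algorithms read polynomially many binary digits of their inputs. All our conclusions tolerate errors $n^{-3}$ in the entries of $U$ and $y$, so we suppress rounding.

\subsection{The Parisi solution}
Fix $\beta>1$, and let $\alpha$ be the distribution function of the zero-field Parisi measure. Let $u$ solve
\[
 \partial_su+\tfrac{\beta^2}2\bigl(u_{xx}+\alpha(s)u_x^2\bigr)=0,\qquad u(1,x)=\log\cosh x,
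\]
and set $\cP=\log2+u(0,0)-\frac{\beta^2}2\int_0^1s\alpha(s)\dd s$. For a standard Brownian motion $B$, let
\[
 \mathrm dX_s=\beta^2\alpha(s)u_x(s,X_s)\dd s+\beta\dd B_s,\qquad X_0=0.
\]
We write $M_s,M'_s,M''_s$ for $u_x,u_{xx},u_{xxx}$ evaluated at $(s,X_s)$.

\begin{lemma}[{\cite[Theorem 1.1 and Section 2]{Lop}, \cite[Proposition 1.1]{JT}}]\label{lem:parisi}\leavevmode
\begin{enumerate}
\item The function $u$ is even in $x$. Its $x$-derivatives of positive order are bounded and jointly continuous, with $|u_x|<1$ and $0<u_{xx}\le1$.
\item We have $\mathrm dM=\beta M'\dd B$, and
\[
 \mathrm dM'=-\beta^2\alpha (M')^2\dd s+\beta M''\dd B,\qquad
 \mathrm dM''=-3\beta^2\alpha M'M''\dd s+\beta u_{xxxx}(s,X_s)\dd B.
\]
\item The Parisi measure has support $[0,q_*]$ with $0<q_*<1$, and it has a continuous density on $[0,q_*)$. Moreover, $\E M_s^2=s$ for $s\le q_*$, and $\int_{q_*}^t(\E M_s^2-s)\dd s\le0$ for $t\in[q_*,1]$.
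\end{enumerate}
\end{lemma}

The next two consequences are proved in Appendix~\ref{app:parisi}. Let $\ent(m)$ be the entropy of a sign with mean $m$, and let $z\sim N(0,1)$.

\begin{lemma}\label{lem:origin}
We have $\kappa:=-u_{xxxx}(0,0)>0$, and $\alpha(s)=(a+o(1))s$ as $s\to0$, where $a=\beta^5\kappa^2/2$. On $[0,q_*]$,
\[
 \bar u(s):=\beta\E M'_s=1-\beta\int_0^s\alpha(t)\dd t .
\]
Finally, $\cP=\beta\int_0^{q_*}\bar u(s)\dd s+\E\ent(M_{q_*})+\beta^2(1-q_*)^2/4$.
\end{lemma}

\begin{lemma}\label{lem:G}
Define $\lambda_q=\beta\sqrt q\,(1+\beta aq^2/2)$, $\chi(q)=-\lambda_q^3\,\E u_{xxxx}(q,\lambda_qz)$, and
\[
 G(q,\lambda)=\log2+\beta q-\lambda\sqrt q+\E u(q,\lambda z)-\frac{\beta^2}2\int_q^1s\alpha(s)\dd s .
\]
There is $q_1>0$ such that, for $0\le q\le q_1$,
\[
 G(q,\lambda_q)\le\cP-cq^5,\qquad cq^{3/2}\le\chi(q)\le Cq^{3/2}\le1.
\]
\end{lemma}

\subsection{The top eigenspace}
A \emph{$(d,k)$-frame} is a uniformly random orthonormal $d$-frame $U$ in the span of the top $k$ eigenvectors of $A$. We use the notation \eqref{eq:field} for any such frame, and put $\Pi=UU^\top$ and $\Pi^\perp=I-\Pi$.

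\begin{lemma}\label{lem:couple}
Let $U$ be a $(d,k)$-frame, with $d\le k\le n/2$. There is a GOE matrix $W$, independent of $U$, such that w.h.p.
\[
 \|A-\widehat A\|\le C(k/n)^{2/3}+n^{-1/2},\qquad\text{where }\widehat A=2\Pi+\Pi^\perp W\Pi^\perp .
\]
\end{lemma}

\begin{proof}
By rigidity \cite{EYY}, w.h.p.\ all ordered eigenvalues of a GOE matrix are within $n^{-3/5}$ of the corresponding semicircle quantiles. Quantiles whose indices differ by at most $k$ are within $C(k/n)^{2/3}$ of each other.

Replace the top $k$ eigenvalues of $A$ by $2$. The resulting matrix has a Haar-distributed eigenbasis, independent of its spectrum, whose first $d$ vectors form $U$. Keep this eigenbasis, and replace the last $n-d$ eigenvalues by those of an $(n-d)\times(n-d)$ principal minor of an independent $n\times n$ GOE matrix. By interlacing and rigidity, both replacements are within the stated error. Given $U$, the new matrix on the range of $\Pi^\perp$ is a compressed GOE matrix. Complete it to $W$ with independent Gaussian entries.
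\end{proof}

Let $\Gamma=U\Sigma^{1/2}$, where $\Sigma$ is an independent $d\times d$ Wishart matrix with $n$ degrees of freedom. Then $\Gamma$ has independent rows $\Gamma_i\sim N(0,I_d)$, is independent of $W$, and has the same column span as $U$. W.h.p.\ $\|\Sigma^{1/2}-\sqrt n\,I\|$ and $\max_i|\Gamma_i|$ are at most $C\sqrt{d\log n}$. For $d\le n^{1/100}$ this gives
\begin{equation}\label{eq:rows}
 \max_i|\gamma_i|\le C\sqrt{d\log n},\qquad \max_i|\gamma_i-\Gamma_i|\le n^{-1/3}.
\end{equation}

\subsection{Gaussian estimates}
For a normalized form $p$, a unit vector $w$, and $\gamma\sim N(0,I_d)$, Gaussian integration by parts gives
\begin{equation}\label{eq:hermite}
 \E\widehat p(\gamma)^2\le6,\qquad \E\bigl[\widehat p(\gamma)g(\ip\gamma w)\bigr]=p(w)\,\E g'''(z)
\end{equation}
for every smooth $g$ with bounded derivatives. We also use Kahane's comparison inequality.

\begin{lemma}[\cite{Kah}]\label{lem:kahane}
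Let $(H_a)$ and $(H'_a)$ be centered Gaussian vectors with $\E H_aH_b\ge\E H'_aH'_b$ for all $a,b$. For any positive weights $v_a$,
\[
 \E\log\sum_av_ae^{H_a-\E H_a^2/2}\le\E\log\sum_av_ae^{H'_a-\E(H'_a)^2/2}.
\]
\end{lemma}

\section{Upper bounds on the constrained free energy}

In this section $\beta>1$ and $r=n^{-\varepsilon}$. For $x$ in the unit ball of $\R^d$, define
\[
 f(y,x)=\frac1n\log\sum_\sigma\exp\Bigl(\frac\beta2\ip\sigma{A\sigma}+\ip y\sigma-\frac n\delta|x(\sigma)-x|\Bigr).
\]
This function is convex in $y$ and at most $F_A(y)$. A subset $D$ of the unit ball is covered by $(3/\delta^2)^d$ balls of radius $\delta^2$ centered in $D$. Hence, for $d\le r^{-1/2}$,
\begin{equation}\label{eq:cover}
 F_A(y;\{x(\sigma)\in D\})\le\sup_{x\in D}f(y,x)+2\delta .
\end{equation}

\subsection{The response on a band}

\begin{lemma}\label{lem:band}
Let $U$ be a $(d,k)$-frame with $d\le k\le r^{-1/2}$. W.h.p., for all normalized $p$, all $|t|\le1$, all unit vectors $w$, and all $q\in[0,q_1]$,
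\[
 f(tb_p,\sqrt q\,w)\le\cP-cq^5+t\chi(q)p(w)+3t^2+C\delta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:couple} we may replace $A$ by $\widehat A$. Put $x=\sqrt q\,w$ and $g_i=\lambda_q\ip{\gamma_i}w-t\widehat p(\gamma_i)$.

\emph{Step 1: empirical averages.}
W.h.p., uniformly in $(p,t,x)$,
\begin{equation}\label{eq:lln}
 |b_p|^2\le9n,\qquad\frac1n\sum_iu(q,g_i)\le\E u\bigl(q,\lambda_q\ip\gamma w-t\widehat p(\gamma)\bigr)+C\delta .
\end{equation}
Indeed, \eqref{eq:rows} lets us replace $\gamma_i$ by $\Gamma_i$. Truncation at $|\Gamma_i|\le n^{1/100}$ has no effect w.h.p., and it changes the expectations by $o(\delta)$. Hoeffding's inequality then bounds the failure probability at fixed parameters by $e^{-\sqrt n}$. All quantities are $n^{O(1)}$-Lipschitz in $(p,t,x)$, so it suffices to take a union bound over a net of size $\exp(O(d^3\log n))$.

\emph{Step 2: interpolation.}
Condition on $U$, and let $\mathcal B=\{\sigma:|x(\sigma)-x|\le C_0\delta\}$. If $C_0$ is a large constant and $\|\widehat A\|\le3$, the penalty and \eqref{eq:lln} put the contribution of $\mathcal B^c$ below the claimed bound. We may thus assume that $\mathcal B$ is nonempty. On $\mathcal B$,
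\[
 \frac\beta2\ip\sigma{\widehat A\sigma}+t\ip{b_p}\sigma=n\beta q-n\lambda_q\sqrt q+H^\perp(\sigma)+\ip g\sigma+O(n\delta),
\]
where $H^\perp(\sigma)=\beta\ip{\Pi^\perp\sigma}{W\Pi^\perp\sigma}/2$. With $R=\ip\sigma{\sigma'}/n$, the covariance of $H^\perp$ on $\mathcal B$ is $n\beta^2(R-q)^2/2+O(n\delta)$.

Approximate $\alpha$ on $[q,1]$ by a nondecreasing step function with values in $(0,1)$. Let $(v_a)$ be the associated Ruelle cascade, with overlaps $q_{ab}\in[q,1]$ and $q_{aa}=1$. Take independent centered Gaussian fields $\eta_1,\dots,\eta_n$ with covariance $\beta^2(q_{ab}-q)$, and $\zeta$ with covariance $n\beta^2(q_{ab}^2-q^2)/2$. The covariance of $H^\perp(\sigma)+\zeta(a)$ exceeds that of $\ip{\eta(a)}\sigma$ by
\[
 n\beta^2(R-q_{ab})^2/2+O(n\delta),
\]
and the square vanishes on the diagonal. Add an independent scalar Gaussian of variance $Cn\delta$ to the first process, and apply Lemma~\ref{lem:kahane}. Then enlarge $\mathcal B$ to the whole cube on the right side. The cascade formulas \cite[Sections 2.3 and 3.1]{Pan} give, in the limit of the approximation,
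\[
 \E\log\sum_{\sigma\in\mathcal B}e^{H^\perp(\sigma)+\ip g\sigma}+\frac{n\beta^2}2\int_q^1s\alpha(s)\dd s\le\sum_i\bigl(\log2+u(q,g_i)\bigr)+Cn\delta .
\]
By Gaussian concentration, the logarithm on the left exceeds its mean by $n\delta$ with probability at most $e^{-cn\delta^2}$. Using \eqref{eq:lln} and the same net, w.h.p.\ we have for all parameters
\[
 f(tb_p,x)\le G(q,\lambda_q)+\E u\bigl(q,\lambda_q\ip\gamma w-t\widehat p(\gamma)\bigr)-\E u(q,\lambda_qz)+C\delta .
\]

\emph{Step 3: expansion in the field.}
Since $u_{xx}\le1$, Taylor's formula and \eqref{eq:hermite} bound the difference of expectations by $t\chi(q)p(w)+3t^2$. Lemma~\ref{lem:G} finishes the proof.
\end{proof}

\subsection{Isotropy and large projections}

\begin{lemma}\label{lem:iso}
Let $2\le d=k\le r^{-1/2}$. W.h.p.\ the following hold.
\begin{enumerate}
\item There is a function $L:[0,1]\to\R$ such that $|f(0,x)-\cP+L(|x|^2)|\le C\delta$ for all $|x|\le1$.
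\item If $|x|^2\ge q_1$ and $\|y\|_\infty\le r$, then $f(y,x)\le\cP-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace $A$ by $\widehat A$, and condition on $W$ with $\|W\|\le3$. Multiplying $U$ on the right by a fixed orthogonal matrix preserves its law and leaves $\widehat A$ unchanged. So the conditional mean of $f(0,x)$ depends only on $|x|$, and we call it $\cP-L(|x|^2)$. The function $f(0,x)$ is $(C/\delta)$-Lipschitz in $U$ for the Frobenius norm. By concentration of Haar measure \cite[Chapter 5]{Mec}, it deviates by $\delta$ with probability at most $2e^{-cn\delta^4}$. A union bound over a $\delta^2$-net proves (i).

For a unit vector $w$, define $\phi(w)$ like $f(0,x)$, but with penalty $n|\ip{x(\sigma)}w-\sqrt{q_1/2}|/\delta$. The same argument gives $\phi(w)=\phi(e_1)+O(\delta)$ for all $w$. Lemma~\ref{lem:band}, applied to the $(1,k)$-frame $Ue_1$, gives $\phi(e_1)\le\cP-c$. Since $d\ge2$, every $\sigma$ with $|x(\sigma)|^2\ge q_1/2$ satisfies $\ip{x(\sigma)}w=\sqrt{q_1/2}$ for some unit vector $w$. Summing over a $\delta^2$-net of such vectors, we obtain
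\[
 F_A\bigl(0;\{|x(\sigma)|^2\ge q_1/2\}\bigr)\le\cP-c .
\]
If $|x|^2\ge q_1$, all other configurations pay a penalty of at least $cn/\delta$ in $f(y,x)$. The field changes $f$ by at most $r$, which proves (ii).
\end{proof}

\section{Lower bounds from martingales}

\subsection{A general lower bound}
In this subsection $\beta>0$ is arbitrary.

\begin{definition}
A \emph{scheme} of length $T$ consists of a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ and the following variables:
\begin{enumerate}
\item $\mathcal F_0$-measurable variables $\gamma\sim N(0,I_d)$ and $Y\in[-1,1]$;
\item for $1\le j\le T$, an $\mathcal F_j$-measurable variable $z_j\sim N(0,1)$ independent of $\mathcal F_{j-1}$;
\item a martingale $V_0,\dots,V_T$ with values in $(-1,1)$.
\end{enumerate}
Put $x_0=\E[\gamma V_0]$, $\Delta_0=V_0-\ip{x_0}\gamma$, $\Delta_j=V_j-V_{j-1}$ for $j\ge1$, and $\tau_j=\E\Delta_j^2$. The \emph{value} of the scheme is
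\[
 \mathcal V=\beta|x_0|^2+\beta\sum_{j=1}^T\sqrt{\tau_{j-1}}\,\E[\Delta_jz_j]+\E[YV_0]+\E\ent(V_T)+\frac{\beta^2}4(1-\E V_T^2)^2 .
\]
Let $\mathrm dN_s=(1-N_s^2)\dd B'_s$ with $N_0=V_T$, for an independent Brownian motion $B'$. The scheme is \emph{stable} if
\begin{equation}\label{eq:stable}
 \int_0^t\E(N_s-N_0)^2\dd s\le\frac{t^2}{2\beta^2}\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

Since $\E(N_s-N_0)^2\le s$, every scheme is stable when $\beta\le1$.

\begin{lemma}\label{lem:scheme}
There is an absolute constant $\varepsilon_1>0$ with the following property. Consider a stable scheme, possibly depending on $n$, with $d,T,\max_j\tau_j^{-1}\le n^{\varepsilon_1}$. Let $(\Gamma_i,y_i)_{i\le n}$ be independent copies of $(\gamma,Y)$, let $\Pi$ project onto the column span of $\Gamma$, and let $\widehat A=2\Pi+\Pi^\perp W\Pi^\perp$ for an independent GOE matrix $W$. Then w.h.p.
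\[
 F_{\widehat A}\bigl(y;\{|\Gamma^\top\sigma/n-x_0|\le\delta^2\}\bigr)\ge\mathcal V-\delta .
\]
\end{lemma}

The last term of $\mathcal V$ comes from the following estimate, which is proved in Appendix~\ref{app:onsager}.

\begin{lemma}\label{lem:onsager}
Let $\pi$ be the product measure on $\{\pm1\}^n$ with mean $m\in(-1,1)^n$, and write $\xi=\sigma-m$. Let $N^i$ solve the above equation for $N$ from $N^i_0=m_i$. Suppose that $\pi(S)\ge0.99$ and
\[
 \psi(t):=\frac12\sum_i\int_0^t\E(N^i_s-m_i)^2\dd s\le\frac{nt^2}{4\beta^2}+n^{2/3}\qquad\text{for }0\le t\le4\beta^2 .
\]
Then, w.h.p.\ over a GOE matrix $W'$, uniformly in $m$ and $S$,
\[
 \mathcal L_S:=\sum_{\sigma\in S}\pi(\sigma)\exp\Bigl(\frac\beta2\ip\xi{W'\xi}-\frac{\beta^2|\xi|^4}{4n}\Bigr)\ge\exp(-Cn^{5/6}).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
Put $K=n^{\varepsilon_1}$. We write $\approx$ for equality up to $O(K^{C}n^{-1/2})$ with an absolute exponent $C$, and choose $\varepsilon_1$ so that these errors are $o(\delta^2)$.

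\emph{Step 1: generate $n$ copies of the scheme.}
Bold letters denote the vectors formed by the $n$ copies. Suppose the copies have been generated up to level $j$. Let $\bs e_j$ be the normalized component of $\bs\Delta_j$ orthogonal to the columns of $\Gamma$ and to $\bs e_0,\dots,\bs e_{j-1}$. If that component vanishes, take any unit vector orthogonal to them. Let $P_j$ project onto the span of the columns of $\Gamma$ and $\bs e_0,\dots,\bs e_j$. Reveal $P_j^\perp W\bs e_j$ and $\ip{\bs e_j}{W\bs e_j}$.

By induction and orthogonal invariance, given the past, these two variables and $P_j^\perp WP_j^\perp$ are independent. Their laws are $N(0,P_j^\perp/n)$, $N(0,2/n)$, and that of a compressed GOE matrix. If $j<T$, draw an independent $\bs g_j\sim N(0,I_n)$ and set
\[
 \bs z_{j+1}=\sqrt n\,P_j^\perp W\bs e_j+P_j\bs g_j .
\]
This vector is $N(0,I_n)$ and independent of the past. Independently at each site, draw $V_{j+1}$ from its conditional law given that site's history and $z_{j+1}$. The $n$ histories are then independent copies of the scheme. Set $m=\bs V_T$.

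\emph{Step 2: compute the energy of $m$.}
Consider the empirical averages of $\ent(V_T)$ and of the products of any two of the variables $Y,V_T,z_j,\Delta_j$ and the coordinates of $\gamma$. There are $O(K^2)$ of them, each with variance $O(1/n)$. By Chebyshev's inequality, w.h.p.\ all are within $K^2n^{-1/2}$ of their means.

The coordinates of $\gamma$ and the variables $\Delta_j/\sqrt{\tau_j}$ are orthonormal, so $\bs e_j\approx\bs\Delta_j/\sqrt{n\tau_j}$. Consequently $\Gamma^\top m/n\approx x_0$, $|\Pi m|^2/n\approx|x_0|^2$, and $\Pi^\perp m/\sqrt n\approx\sum_j\sqrt{\tau_j}\,\bs e_j$. For $l>j$,
\[
 \ip{\bs e_l}{W\bs e_j}=\ip{\bs e_l}{\bs z_{j+1}}/\sqrt n\approx\E[\Delta_lz_{j+1}]/\sqrt{\tau_l},
\]
and the right side vanishes unless $l=j+1$. Also $\ip{\bs e_j}{W\bs e_j}\approx0$ for all $j$ w.h.p. Therefore
\begin{equation}\label{eq:tap}
 \frac\beta{2n}\ip m{\widehat Am}+\frac{\ip ym}n+\frac1n\sum_i\ent(m_i)+\frac{\beta^2}4\Bigl(1-\frac{|m|^2}n\Bigr)^2\approx\mathcal V .
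\end{equation}

\emph{Step 3: sum over configurations around $m$.}
Condition on everything revealed. The vector $m$ lies in the range of $P_T$, so $\widehat Am$ is known. We may write $P_T^\perp\widehat AP_T^\perp=P_T^\perp W'P_T^\perp$ for a GOE matrix $W'$ independent of the revealed data. W.h.p.\ both $\widehat A$ and $W'$ have norm at most $3$.

With $\pi$ and $\xi$ as in Lemma~\ref{lem:onsager}, let $S$ be the set on which $|P_T\xi|\le K$ and each of
\[
 \ip{\widehat Am}\xi,\qquad\ip y\xi,\qquad|\xi|^2-n+|m|^2,\qquad\log\pi(\sigma)+\sum_i\ent(m_i)
\]
has absolute value at most $K\sqrt n$. Under $\pi$, these four variables are centered with variance $O(n)$, and $|P_T\xi|^2$ has mean at most $3K$. Thus $\pi(S)=1-o(1)$. On $S$ we have $\Gamma^\top\sigma/n\approx x_0$ and $\ip\xi{(\widehat A-W')\xi}/n\approx0$. Expanding $\sigma=m+\xi$ and using \eqref{eq:tap}, we get
\[
 F_{\widehat A}(y;S)\approx\mathcal V+n^{-1}\log\mathcal L_S .
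\]
The $m_i$ are independent copies of $V_T$. So \eqref{eq:stable} and Hoeffding's inequality on a grid of values of $t$ show that the hypothesis on $\psi$ holds w.h.p. Lemma~\ref{lem:onsager} completes the proof.
\end{proof}

\subsection{A scheme with small loss}

\begin{lemma}\label{lem:soft}
Fix $\beta>1$. For every sufficiently small $r>0$ and every $d\ge1$, there is a stable scheme with $Y=0$, $V_0=M_r$, and first coordinate of $\gamma$ equal to $B_r/\sqrt r$, such that
\[
 T\le Cr^{-4},\qquad\min_j\tau_j\ge r^4/4,\qquad r/2\le|x_0|^2\le r,\qquad\mathcal V\ge\cP-Cr^4 .
\]
\end{lemma}

\begin{proof}
Take the other coordinates of $\gamma$ independent of $B$. Let $I_0=\E[B_rM_r]=\int_0^r\bar u$. By Lemma~\ref{lem:origin},
\[
 |x_0|^2=I_0^2/r,\qquad\tau_0=r-I_0^2/r=(\beta a/3+o(1))r^3 .
\]
Choose times $r=t_0<\dots<t_T=q_*$ as follows. Let $t_j-t_{j-1}=(1-r)^{2j}\tau_0$ up to the first index $J$ at which this length is at most $r^4$. Then $t_J\le r+\tau_0/r\le2r$. Divide $[t_J,q_*]$ into equal steps whose length is between one half and one times that of step $J$.

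Let $V_j=M_{t_j}$, and let $z_j$ be the normalized increment of $B$ on $[t_{j-1},t_j]$. By Lemma~\ref{lem:parisi}, $\tau_j=t_j-t_{j-1}$ and $\E[\Delta_jz_j]=I_j/\sqrt{\tau_j}$, where $I_j=\int_{t_{j-1}}^{t_j}\bar u$. The $\tau_j$ are nonincreasing, and $\bar u$ is positive and nonincreasing. Hence
\begin{align*}
 \sum_{j=1}^T\bigl(\sqrt{\tau_{j-1}}\,\E[\Delta_jz_j]-I_j\bigr)&\ge\bar u(2r)\sum_{j=1}^J\bigl(\sqrt{\tau_{j-1}\tau_j}-\tau_j\bigr)\\
 &=\bar u(2r)\,\frac{1-r}{2-r}\,(\tau_0-\tau_J)\ge\frac{\tau_0}2-Cr^4 .
\end{align*}
Moreover $|x_0|^2+\tau_0/2=(I_0^2/r+r)/2\ge I_0$. The first two terms of $\mathcal V$ therefore sum to at least $\beta\int_0^{q_*}\bar u-Cr^4$. Lemma~\ref{lem:origin} gives $\mathcal V\ge\cP-Cr^4$.

On $[q_*,1]$ we have $u_x=\tanh$, so $\mathrm dM=\beta(1-M^2)\dd B$. Continue $M$ past time $1$ by this equation. There $\E M_s^2\le1\le s$, so the integral inequality in Lemma~\ref{lem:parisi}(iii) holds for all $t\ge q_*$. The process $(N_s)$ has the law of $(M_{q_*+s/\beta^2})$, and this change of time turns that inequality into \eqref{eq:stable}.
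\end{proof}

Now take $r=n^{-\varepsilon}$ and $2\le d=k\le r^{-1/2}$. Lemmas~\ref{lem:couple}, \ref{lem:scheme}, and~\ref{lem:soft}, together with \eqref{eq:rows}, give $f(0,x_0)\ge\cP-Cr^4$ w.h.p. In the notation of Lemma~\ref{lem:iso},
\begin{equation}\label{eq:loss}
 L(q_0)\le Cr^4\qquad\text{for }q_0=|x_0|^2\in[r/2,r].
\end{equation}

\section{Programming and NP-hardness}

\subsection{Proof of the programming theorem}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
We work on the event where \eqref{eq:rows}, \eqref{eq:loss}, and the conclusions of Lemmas~\ref{lem:band} and~\ref{lem:iso} hold. Put $h=r^2$. For every normalized $p$ we have $|\widehat p(\gamma_i)|\le|\gamma_i|^3+3\sqrt d\,|\gamma_i|$, so $\|y_p\|_\infty\le Ch(d\log n)^{3/2}\le r$. This proves (i).

Fix a normalized $p$, a unit vector $w$, and $q\le q_1$. The function
\[
 \varphi(t)=f(tb_p,\sqrt q\,w)-\cP-t\chi(q)p(w)
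\]
is convex, is at most $3t^2+C\delta$ on $[-1,1]$, and equals $-L(q)+O(\delta)$ at zero. For $h\le t\le1$, its slope on $[0,h]$ lies between its slopes on $[-t,0]$ and $[0,t]$. Therefore
\begin{equation}\label{eq:linear}
 \bigl|f(y_p,\sqrt q\,w)-\cP+L(q)-h\chi(q)p(w)\bigr|\le h\Bigl(3t+\frac{L(q)}t\Bigr)+C\delta .
\end{equation}

\emph{Step 1: the field gains much more than $h^2$.}
Suppose $p_*\ge r^{1/10}$. Apply \eqref{eq:linear} with $q=q_0$, $t=h$, and $w$ a maximizer of $p$. By \eqref{eq:loss},
\[
 F_A(y_p)\ge\cP+h\chi(q_0)p_*-Cr^4\ge\cP+cr^{3.6}.
\]

\emph{Step 2: locate the dominant projections.}
Call $x=\sqrt q\,w$ \emph{dominant} for $p$ if $f(y_p,x)\ge F_A(y_p)-r^4$. Dominant points exist by \eqref{eq:cover}. For such a point, Step 1 gives $f(y_p,x)\ge\cP+cr^{3.6}$. Lemma~\ref{lem:iso}(ii) then forces $q<q_1$, and Lemma~\ref{lem:band} forces
\begin{equation}\label{eq:chi}
 \chi(q)\ge cr^{1.6}.
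\end{equation}
In particular $|x|\ge r$ and $h/\chi(q)\le Cr^{0.4}$. Taking $t=2h$ in \eqref{eq:linear} gives
\[
 0\le f(y_p,x)-\cP\le-L(q)/2+h\chi(q)+6h^2+C\delta,
\]
so $L(q)\le3h\chi(q)$. With $t=\sqrt{h\chi(q)}\in[h,1]$, the right side of \eqref{eq:linear} is now at most $Ch\chi(q)r^{1/5}$. This bound holds for every normalized form and every direction at the radius $\sqrt q$.

\emph{Step 3: rotate.}
Suppose that $x=\sqrt q\,w$ is dominant for $p$ and that $p'_*\ge p(w)+r^{1/10}$. Let $w'$ maximize $p'$. By Step 2 and \eqref{eq:chi},
\[
 f(y_{p'},\sqrt q\,w')-f(y_p,x)\ge h\chi(q)\bigl(r^{1/10}-Cr^{1/5}\bigr)\ge cr^{3.7}\ge2r^4 .
\]
Hence $F_A(y_{p'})\ge F_A(y_p)+r^4$, which proves (iii).

For $p'=p$ this conclusion is impossible. So every dominant point has $|x|\ge r$ and $p(w)>p_*-r^{1/10}$. By \eqref{eq:cover}, the projection $x(\sigma)$ of a Gibbs sample is dominant except with probability $\exp(-n(r^4-2\delta))\le e^{-\sqrt n}$. This proves (ii).
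\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We are given a graph with $\mathsf n$ vertices and a nonempty edge set $E$, and must decide whether its clique number $\omega$ is at least $j$, where $3\le j\le\mathsf n$. We may assume that $\mathsf n$ is large. Following \cite{Nes}, take a variable $s_i$ for each vertex and a variable $t_e$ for each edge, and set
\[
 p(s,t)=\frac1{\mathsf n}\sum_{e=\{i,i'\}\in E}s_is_{i'}t_e .
\]
This is a normalized form in $d\le\mathsf n^2$ variables. The Motzkin--Straus theorem \cite{MS} says that the maximum of $\sum_{\{i,i'\}\in E}s_i^2s_{i'}^2$ over unit vectors $s$ is $(1-1/\omega)/2$. Optimizing over the direction of $t$, and then over $|s|^2+|t|^2=1$, gives
\[
 p_*=v_\omega,\qquad\text{where }v_l=\frac1{\mathsf n}\sqrt{\frac2{27}\Bigl(1-\frac1l\Bigr)} .
\]
We have $v_2\ge c/\mathsf n$ and $v_j-v_{j-1}\ge c/\mathsf n^3$. Put $v=(v_{j-1}+v_j)/2$ and $n=\lceil\mathsf n^{40/\varepsilon}\rceil$, so that $r^{1/10}\le\mathsf n^{-4}$ and $d\le r^{-1/2}$.

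Draw a GOE matrix $A$, compute $U$ and $y_p$, and run the sampler to obtain $\sigma'$. Accept if $x(\sigma')\ne0$ and $p(x(\sigma')/|x(\sigma')|)>v$. If $\omega<j$, we never accept.

Suppose $\omega\ge j$. With probability at least $2/3-o(1)$, both the sampler's guarantee and Theorem~\ref{thm:program} apply. A sampler with total variation error $1/2$ then leads to acceptance with probability at least $1/2-o(1)$. A sampler with Wasserstein error $r^2$ can be coupled with a Gibbs sample $\sigma$ so that $|x(\sigma)-x(\sigma')|\le r^{3/2}$ w.h.p. Since $|x(\sigma)|\ge r$, the two directions differ by $O(\sqrt r)$, and we accept w.h.p. In both cases the clique problem is in $\mathsf{RP}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Keep the same notation, and let $p'(w)=vw_1^3$. By Theorem~\ref{thm:program}(iii), the difference $\log Z_A(y_p)-\log Z_A(y_{p'})$ is at least $nr^4$ if $\omega\ge j$, and at most $-nr^4$ otherwise. Estimates with error $O(nr^5)$, amplified by taking medians, decide the instance with probability at least $2/3-o(1)$. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$.

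For the mean, use $\log Z_A(y)-\log Z_A(0)=\int_0^1\ip{m(A,ty)}y\dd t$. The integrand is monotone and bounded by $n$, so a Riemann sum with $n$ terms has error at most $2$. Errors $n^{1/2-4\varepsilon}$ in the means add at most $nr^5$.
\end{proof}

\section{Hardness inside the high-temperature phase}

Let $\gamma\sim N(0,1)$, and let $\ell$ be its noisy reversed-wedge label. The standard Gaussian density at $\sqrt{2\log2}$ is half its value at zero, which gives $\E[\ell\gamma]=0$. Consequently
\[
 \theta:=\E[\ell\gamma^3]=(1-2\nu)\,\E|\gamma^3-(2\log2)\gamma|>0 .
\]
At $\beta=1$ we set $\cP=\log2+1/4$.

\begin{lemma}\label{lem:gain}
Fix $\beta\ge1$. For every sufficiently small $h>0$, there is a stable scheme with $d=1$, $Y=-h\ell$, all $\tau_j>0$, and $\mathcal V>\cP+h^2/2$.
\end{lemma}

\begin{proof}
Suppose first that $\beta>1$. Use the scheme of Lemma~\ref{lem:soft} with $r=\sqrt h$, now with $Y=-h\ell$. We have $X_r=\beta\sqrt r\,\gamma+O(r^{5/2})$ in $L^2$, by \eqref{eq:drift} below. Expanding the odd function $u_x(r,\cdot)$ to third order gives
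\[
 \E[YV_0]=(\kappa\beta^3\theta/6+o(1))\,hr^{3/2}.
\]
This has order $h^{7/4}$, whereas the loss $Cr^4$ has order $h^2$.

Now let $\beta=1$, so that stability is automatic. Put $\rho=(h\theta)^{1/3}$ and $V_0=\tanh(\rho\gamma+Y)$. As $h\to0$, we have $x_0=\rho+O(\rho^3)$ and
\[
 \Delta_0=Y-\rho^3(\gamma^3-3\gamma)/3+O(\rho^5),\qquad\tau_0=h^2(1+4\theta^2/3)+o(h^2),
\]
where the first expansion holds in every $L^s$ with $s<\infty$. We use
\begin{gather*}
 \ent(m)=\log2-m^2/2-m^4/12-m^6/30+O(m^8),\\
 \E V_0^2=x_0^2+\tau_0,\qquad\E V_0^4=3x_0^4+4\rho^3\E[\gamma^3\Delta_0]+o(h^2),\qquad\E V_0^6=15\rho^6+o(h^2).
\end{gather*}
Since both $Y$ and $\Delta_0$ are orthogonal to $\gamma$, these give
\begin{align*}
 x_0^2+\E[YV_0]+\E\ent(V_0)+\tfrac14(1-\E V_0^2)^2
 &=\cP-\tau_0+\E\bigl[(Y-\rho^3\gamma^3/3)\Delta_0\bigr]-\rho^6/2+o(h^2)\\
 &=\cP-\theta^2h^2/2+o(h^2).
\end{align*}

Fix $\varsigma\in(0,1)$ and $T$. Run $\mathrm dN=(1-N^2)\dd B'$ from $V_0$, and observe it after successive steps of length $\varsigma^{2j}\tau_0$, for $1\le j\le T$. Let $V_j$ be the observed values, let $z_j$ be the normalized Brownian increments, and let $t_*=O(h^2)$ be the total time. Throughout, $N$ tends to zero in $L^2$ as $h\to0$. Hence $\tau_j=(1+o(1))\varsigma^{2j}\tau_0$, and the sum in $\mathcal V$ equals $t_*/\varsigma+o(h^2)$. By It\^o's formula, replacing $V_0$ by $V_T$ lowers each of the last two terms of $\mathcal V$ by $t_*/2+o(h^2)$. The net gain is, up to $o(h^2)$,
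\[
 t_*\Bigl(\frac1\varsigma-1\Bigr)=\frac{\varsigma(1-\varsigma^{2T})}{1+\varsigma}\,\tau_0 .
\]
The coefficient of $\tau_0$ can be made arbitrarily close to $1/2$, and $\tau_0/2-\theta^2h^2/2=h^2/2+\theta^2h^2/6+o(h^2)$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
First fix $\beta\ge1$. Choose $h\le h_0$ and a scheme as in Lemma~\ref{lem:gain}, and let $\mathfrak g=\mathcal V-\cP-h^2/2>0$. We use $n=\Lambda k$ examples, for a large constant integer $\Lambda$. Let $\mathsf G\in\R^{n\times k}$ be the matrix of examples, and let $y_i=-h\ell_i$, where $\ell_i$ is the label of example $i$.

Build $A$ from an independent GOE spectrum. Its top $k$ eigenvectors are a uniformly random orthonormal basis of the column span of $\mathsf G$. Its other eigenvectors are a uniformly random orthonormal basis of the complement. Then $A$ is exactly a GOE matrix. Moreover $U=\mathsf Gw/|\mathsf Gw|$ is a $(1,k)$-frame, and $|\mathsf Gw|$ is independent of $(A,U)$. So Lemma~\ref{lem:couple} provides $W$ independent of $(\Gamma,y)$, where $\Gamma=\mathsf Gw$. By Lemma~\ref{lem:scheme}, w.h.p.
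\begin{equation}\label{eq:total}
 F_A(y)\ge\cP+h^2/2+\mathfrak g-C\Lambda^{-2/3}-o(1).
\end{equation}

Since $W$ is independent of $y$, w.h.p.\ $F_W(y)\le\cP+h^2/2+o(1)$. For $\beta=1$ this follows from $\E Z_W(y)=e^{n/4}(2\cosh h)^n$. For $\beta>1$ it follows from Guerra's bound, which is the interpolation of Lemma~\ref{lem:band} with $q=0$ and no frame, and from $u(0,h)\le u(0,0)+h^2/2$. If $|x(\sigma)|\le\rho_1$, then $|\ip\sigma{(\widehat A-W)\sigma}|\le C\rho_1n$. Thus w.h.p.
\begin{equation}\label{eq:equator}
 F_A(y;\{|x(\sigma)|\le\rho_1\})\le\cP+h^2/2+C\rho_1+C\Lambda^{-2/3}+o(1).
\end{equation}
For small $\rho_1$ and large $\Lambda$, the right sides of \eqref{eq:total} and \eqref{eq:equator} differ by at least $\mathfrak g/2$.

Both left sides are $2$-Lipschitz in $\beta$ when $\|A\|\le3$. The gap obtained at $\beta=1$ therefore persists on an interval $(\beta_0,1]$ with $\beta_0<1$. So for every $\beta>\beta_0$ there are $h,\Lambda,\rho_1$ for which a Gibbs sample satisfies $|x(\sigma)|>\rho_1$ w.h.p.

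Under either guarantee, the sampler's output $\sigma'$ satisfies $|x(\sigma')|\ge\rho_1/2$ with probability at least $1/3-o(1)$. Return $\widehat w=\mathsf G^\top\sigma'/|\mathsf G^\top\sigma'|$. W.h.p.\ $|\mathsf Gw|\ge\sqrt n/2$ and $\|\mathsf G\|\le3\sqrt n$, so on that event $|\ip{\widehat w}w|\ge\rho_1/12$.
\end{proof}

\appendix

\section{Omitted proofs for the Parisi solution}\label{app:parisi}

\begin{proof}[Proof of Lemma~\ref{lem:origin}]
Start the diffusion $X$ at $x\in(0,1]$. The It\^o identities of Lemma~\ref{lem:parisi}(ii) do not depend on the starting point, so $\exp(3\beta^2\int_0^s\alpha M')M''_s$ is a bounded martingale. Stop it when $X$ hits zero, where $u_{xxx}$ vanishes. This gives
\[
 -u_{xxx}(0,x)\ge\E\Bigl[2\tanh(X_1)\cosh^{-2}(X_1);\ \min_{s\le1}X_s>0\Bigr].
\]
While $X$ is positive, its drift lies in $[0,\beta^2]$. By the reflection principle, $x+\beta B$ stays positive and ends in $[1,2]$ with probability at least $cx$. On this event $X$ stays positive and $X_1\in[1,2+\beta^2]$. Hence $-u_{xxx}(0,x)\ge cx$, and $\kappa>0$.

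Return to $X_0=0$. Differentiating $\E M_s^2=s$ gives $\beta^2\E(M'_s)^2=1$ on $[0,q_*]$, and in particular $u_{xx}(0,0)=1/\beta$. Taking expectations in the equation for $M'$ now gives the formula for $\bar u$. Differentiating once more gives
\[
 \E(M''_s)^2=2\alpha(s)\E(M'_s)^3\qquad(0\le s<q_*).
\]
As $s\to0$, the left side is $(\kappa^2\beta^2+o(1))s$, and $\E(M'_s)^3\to\beta^{-3}$. This proves the expansion of $\alpha$.

Let $I=\beta^2\int_0^{q_*}s\alpha(s)\dd s$. It\^o's formula gives
\[
 \E u(q_*,X_{q_*})=u(0,0)+I/2,\qquad\E[X_{q_*}M_{q_*}]=\beta\int_0^{q_*}\bar u+I .
\]
Also $u(q_*,x)=\log\cosh x+\beta^2(1-q_*)/2$ and $\ent(\tanh x)=\log(2\cosh x)-x\tanh x$. Therefore
\[
 \beta\int_0^{q_*}\bar u+\E\ent(M_{q_*})=\log2+u(0,0)-I/2-\beta^2(1-q_*)/2 .
\]
Since $\cP=\log2+u(0,0)-I/2-\beta^2(1-q_*^2)/4$, the last identity follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
By continuity, $\chi(q)=(\beta^3\kappa+o(1))q^{3/2}$. It remains to bound $G$. Write
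\begin{equation}\label{eq:drift}
 D_s=X_s-\beta B_s=\beta^2\int_0^s\alpha(t)M_t\dd t,\qquad\|D_s\|_{L^2}=O(s^{5/2}).
\end{equation}
Since $\E[B_sM_t]=\int_0^t\bar u$ for $t\le s$, we have $\E[B_sD_s]=(\beta^2a/3+o(1))s^3$. Moreover $(u_xu_{xx})(s,\beta B_s)=B_s/\beta+o(\sqrt s)$ in $L^2$. Taylor expansion of $u_x^2$ gives
\[
 s-\E u_x(s,\beta B_s)^2=\E\bigl[u_x(s,X_s)^2-u_x(s,\beta B_s)^2\bigr]=(2\beta a/3+o(1))s^3 .
\]
Applying It\^o's formula to $u(s,\beta B_s)$, we obtain
\[
 G(q,\beta\sqrt q)-\cP=\frac{\beta^2}2\int_0^q\alpha(s)\bigl(s-\E u_x(s,\beta B_s)^2\bigr)\dd s=\Bigl(\frac{\beta^3a^2}{15}+o(1)\Bigr)q^5 .
\]
By Gaussian integration by parts, \eqref{eq:drift}, and Lemma~\ref{lem:origin},
\[
 \partial_\lambda G(q,\beta\sqrt q)=\sqrt q\,\bigl(\beta\E u_{xx}(q,\beta B_q)-1\bigr)=\sqrt q\,\bigl(\bar u(q)-1+O(q^{5/2})\bigr)=-\Bigl(\frac{\beta a}2+o(1)\Bigr)q^{5/2}.
\]
Finally, $\partial_\lambda^2G=\E[z^2u_{xx}(q,\lambda z)]\to1/\beta$ as $q,\lambda\to0$, and $\lambda_q-\beta\sqrt q=\beta^2aq^{5/2}/2$. Hence
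\[
 G(q,\lambda_q)-\cP=\beta^3a^2\Bigl(\frac1{15}-\frac14+\frac18+o(1)\Bigr)q^5=-\Bigl(\frac{7\beta^3a^2}{120}+o(1)\Bigr)q^5.\qedhere
\]
\end{proof}

\section{The Onsager term}\label{app:onsager}

\begin{proof}[Proof of Lemma~\ref{lem:onsager}]
Let $\mathbb Q$ be the GOE law. Let $\mathbb P$ be the law of $W_0+\beta\xi_*\xi_*^\top/n$, where $W_0\sim\mathbb Q$ and $m+\xi_*\sim\pi$ are independent. The likelihood ratio $\mathrm d\mathbb P/\mathrm d\mathbb Q$ is $\mathcal L=\mathcal L_{\{\pm1\}^n}$.

\emph{Step 1: bound the relative entropy.}
Let $\mathcal R$ be a grid in $[-4,4]$ of mesh $n^{-1/2}$. For $\varrho\in\mathcal R$, set
\[
 \Phi_\varrho=\log\sum_\sigma\pi(\sigma)\exp\Bigl(\frac\beta2\ip\xi{W_0\xi}-\frac{\beta^2|\xi|^4}{4n}+\beta^2\varrho\ip\xi{\xi_*}\Bigr)-\frac{n\beta^2\varrho^2}2 .
\]
For $R=\ip\xi{\xi_*}/n\in[-4,4]$, we have $R^2/2\le\max_\varrho(\varrho R-\varrho^2/2)+1/n$. So under $\mathbb P$ we have $\log\mathcal L\le\max_\varrho\Phi_\varrho+C\log n$. By Gaussian concentration in $W_0$ and bounded differences in $\xi_*$, each $\Phi_\varrho$ is sub-Gaussian with variance proxy $Cn$. Thus
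\[
 \E_{\mathbb P}\log\mathcal L\le\max_\varrho\E\Phi_\varrho+C\sqrt{n\log n}.
\]

Put $t=\beta^2|\varrho|$, and take independent $g_0\sim N(0,1)$ and $g\sim N(0,I_n)$. The process $\beta\ip\xi{W_0\xi}/2+\beta\varrho\sqrt{n/2}\,g_0$ has covariance
\[
 \frac{\beta^2\ip\xi{\xi'}^2}{2n}+\frac{n\beta^2\varrho^2}2\ge t\ip\xi{\xi'},
\]
and the right side is the covariance of $\sqrt t\ip g\xi$. Lemma~\ref{lem:kahane} gives
\[
 \E\Phi_\varrho\le\E\log\sum_\sigma\pi(\sigma)\exp\bigl(\sqrt t\ip g\xi\pm t\ip\xi{\xi_*}-t|\xi|^2/2\bigr)-\frac{nt^2}{4\beta^2},
\]
where the sign is that of $\varrho$.

With the plus sign, the expectation is the relative entropy of the law of $\sqrt t\,\xi_*+g$ with respect to $N(0,I_n)$. The process $N^i$ has the law of the posterior mean of spin $i$ observed through Brownian noise, so Girsanov's theorem identifies this relative entropy as $\psi(t)$. With the minus sign, Gibbs' inequality bounds the expectation by the relative entropy of $-\sqrt t\,\xi_*+g$, which is also $\psi(t)$. Hence $\E\Phi_\varrho\le n^{2/3}$, and $\E_{\mathbb P}\log\mathcal L\le2n^{2/3}$ for large $n$.

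\emph{Step 2: change measure.}
We have
\[
 \E_{\mathbb P}[\mathcal L_S/\mathcal L]=\pi(S)\ge0.99,\qquad\mathbb P(\mathcal L<1/4)\le1/4,\qquad\E_{\mathbb P}(\log\mathcal L)_+\le2n^{2/3}+1 .
\]
By Markov's inequality, with $\mathbb P$-probability at least $1/2$ we have both $\mathcal L_S\ge1/8$ and $\log\mathcal L\le24n^{2/3}$. It follows that $\mathbb Q(\mathcal L_S\ge1/8)\ge\frac12\exp(-24n^{2/3})$.

The function $\log\mathcal L_S$ is $C\sqrt n$-Lipschitz in the standard Gaussian coordinates of $W'$. Gaussian concentration first gives $\E_{\mathbb Q}\log\mathcal L_S\ge-Cn^{5/6}$. A second application gives the stated bound w.h.p.
\end{proof}

\end{document}
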